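# A Linear Query Lower Bound for Beating the Trivial Estimate of the Best Matroid Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

For a monotone additive objective, [Peng, Rubinstein, ICML'25] showed that $\widetilde O(n/k)$ value queries estimate the value of the best $k$-subset of $n$ elements to within $1\pm\epsilon$. We ask how much of this survives when the cardinality constraint is replaced by a known, *uniformly dense* matroid of rank $k$, such as one whose ground set splits into $n/k$ bases. For these matroids, a single query estimates the optimum to within a factor $k/n$. We prove that this trivial estimate is optimal in the worst case. For every constant $\epsilon>0$ and every $k\ge C_\epsilon\log n$, reaching the factor $k/n+\epsilon$ on real weights requires $\Omega(n)$ queries, which is the cost of learning all the weights. The proof constructs matroids in which exponentially many random sets have almost the smallest rank that uniform density allows. The construction rests on an exact junta theorem for monotone subsets of the biased cube.

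## 1. Introduction

We study the task of estimating the value OPT of the best feasible choice of $k$ elements out of $n$. The objective is additive, $f(S)=\sum_{e\in S}w_e$ with unknown $w_e\ge0$, and the feasible sets form a matroid of rank $k$. The setting favors the algorithm in two ways.

**Exact and unrestricted queries** The algorithm may adaptively ask for $f(S)$ on any set $S$, feasible or not, and it receives the exact real value.

**A known and evenly spread constraint** The algorithm knows the matroid and has unlimited computation. The matroid is *uniformly dense*: every set $S$ has rank at least $(k/n)|S|$. Cardinality constraints have this property. Without some such condition, one could simply hide a rank-one problem on $n-k+1$ elements.

For a cardinality constraint, Peng & Rubinstein (2025) found that estimating is much cheaper than searching. For $k=o(n)$, finding a good subset takes $\widetilde\Omega(n)$ queries, while $\widetilde O(n/k)$ queries estimate OPT to within $1\pm\epsilon$. Matroids are the standard extension of cardinality constraints, and the same greedy rule optimizes additive functions over both. It is therefore natural to hope for a sublinear estimator here too, perhaps with a worse ratio.

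There is a trivial one. A uniformly dense matroid has a random basis that contains each element with probability $k/n$, so one query gives

$$\frac kn\,f([n])\;\le\;\mathrm{OPT}\;\le\;f([n]).\tag{1}$$

Our main result is that no sublinear algorithm improves this ratio by a constant.

**Theorem** (Threshold: informal version of Theorem 4.1 and Corollary 4.3)**.** *Fix $\epsilon>0$ and let $C_\epsilon\log n\le k\le(1-3\epsilon)n$. For some uniformly dense matroid of rank $k$, and weights in $[0,1]$, it takes $\Omega(n)$ queries to distinguish $\mathrm{OPT}\ge(1-\epsilon)k$ from $\mathrm{OPT}\le(k/n+\epsilon)k$. Ratios below $k/n$ cost one query, and ratios of at least $k/n+\epsilon$ cost $\Theta(n)$ queries.*

For example, let $k=n/2$. Under the cardinality constraint, polylogarithmically many queries give a $0.99$-approximation. Under a matroid that is a union of two bases, a $0.51$-approximation can require $\Omega(n)$ queries. Since (1) also holds for nonnegative monotone submodular $f$, the best sublinear-query ratio is the same for that larger class.

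When $k=\Theta(n)$, we can say more. For weights in $[0,1]$, the first query places OPT between $\frac knf([n])$ and $\min\{k,f([n])\}$. Both ends of this interval remain possible after $o(n)$ further queries.

**Theorem** (Every total weight: informal version of Theorem 4.2)**.** *Fix $p\in(0,1)$ and $k/n\in(0,1)$, and let $\epsilon>0$ be a small constant. For some uniformly dense matroid, and weights in $[0,1]$ with $f([n])=(p\pm\epsilon)n$, it takes $\Omega(n)$ queries to distinguish $\mathrm{OPT}\ge\min\{k,pn\}-\epsilon n$ from $\mathrm{OPT}\le pk+\epsilon n$.*

Our matroids come from a random construction, and we do not claim that they are representable. The constant in $\Omega(n)$ is doubly exponentially small in $\mathrm{poly}(1/\epsilon)$. For $k=O(\log n)$, which we do not cover, Theorem 4.7 of Peng & Rubinstein (2025) already gives $\widetilde\Omega(n)$ for every constant ratio.

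**Additional related work** Query lower bounds for submodular maximization under a cardinality constraint were proved by Kuhnle (2021) and Li et al. (2022), and strengthened by Peng & Rubinstein (2025). For additive objectives, no estimation lower bound based on a cardinality constraint can exceed $\widetilde O(n/k)$. We know of no stronger earlier bound in our setting. Chazelle et al. (2005) estimate the weight of a minimum spanning tree with a number of queries independent of $n$, when degrees and weights are bounded. Our results rule out an analogue for general matroids of bounded density. Lower bounds for independence oracles (e.g. Banihashem et al., 2026) address a different question, since there the matroid is the unknown.

### 1.1. Technique Overview

**Hiding a low-rank set** We place large weights on a set $x$. In the YES instance, $x$ is a fresh random set. In the NO instance, $x$ is drawn from a fixed list of exponentially many random sets, all of which have low rank. Dobzinski & Vondrák (2013) and Balcan & Harvey (2018) also hide a solution in a large family of sets.

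As in Peng & Rubinstein (2025), small random weights mask the large ones. We show that $o(n)$ queries reveal $o(k)$ information about $x$. The proof sums a divergence over all coordinates and obtains the trace of a projection, an idea used for Gaussian noise by Arias-Castro et al. (2013). We carry it out with bounded noise, which keeps the weights nonnegative without losing a logarithm. A soft covering argument, in the style of Wyner (1975) and Han & Verdú (1993), then shows that one list fools all algorithms, including those that know the list.

**Building the matroid** The main task is to give every listed set $A_i$ nearly minimum rank while a fresh set keeps nearly full rank. Submodularity then forces unions and intersections of the $A_i$ to have low rank as well. We therefore assign a price to every monotone combination of them, namely its measure plus a small multiple of its total influence. The rank of $S$ is the cheapest way to cover $S$ by one combination and by single elements. This is the convolution of Edmonds (1970).

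We can only allow combinations of boundedly many $A_i$, because longer ones can isolate arbitrary elements. These combinations do not form a lattice, so submodularity is in doubt. Friedgut's theorem (1998) says that a cheap combination is *close* to a short one, but a matroid needs exact inequalities. Our solution is to compute the price at a bias slightly above the density of the $A_i$. We prove that every optimal combination then depends on boundedly many sets, with no error at all.

*Remark* 1.1 (Comparison with Balcan & Harvey (2018))*.* The closest earlier construction is theirs. It gives low rank to many sets with small overlaps, and its constraints subtract those overlaps in full. For random sets of size $k$, that accounting reaches ranks of order $k\sqrt{k/n}$. For constant $k/n$ we reach $(k/n+\epsilon)k$, and uniform density forbids going below $(k/n)k$.

**Organization of the paper** Section 2 fixes the model. Section 3 constructs the matroids, and Section 4 proves the query lower bounds. The lemmas are proved in Appendices A and B.

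## 2. Preliminary

**Notation** Logarithms are natural. We identify sets with indicator vectors, and $\mathbf 1_e$ is the $e$-th unit vector. We write $\mu_p$ for the product measure of bias $p$ on a cube whose dimension is clear from context. An *up-set* is a subset of the cube that is closed under changing zeros to ones.

**Matroids** An integer-valued set function $r$ is a matroid rank function exactly when it is submodular, $r(\emptyset)=0$, and all its marginals lie in $\{0,1\}$. Truncation, direct sums and the addition of parallel elements preserve matroids.

**Fact 2.1.** *Eq. (1) holds for every uniformly dense matroid and every nonnegative monotone submodular $f$.*

Indeed, uniform density says that the constant vector $k/n$ lies in the base polytope (Edmonds, 1970). So some random basis $B$ has all marginals $k/n$. Now take expectations in $f(B)\ge f(\emptyset)+\sum_{e\in B}(f([e])-f([e-1]))$.

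**Query algorithms** Algorithms may be randomized and must succeed with probability $2/3$. For $\alpha<1$, an algorithm is *$\alpha$-approximate* if, given $v>0$, it distinguishes $\mathrm{OPT}\ge v$ from $\mathrm{OPT}\le\alpha v$.

For $Q\le n$, a *$Q$-query strategy* is a deterministic measurable algorithm that asks exactly $Q$ linearly independent queries, the first being $[n]$. Any deterministic algorithm with fewer than $Q$ queries can be simulated by such a strategy. Its transcript is $\Pi=(R,Rw)$, where the rows of $R\in\{0,1\}^{Q\times n}$ are the queries.

Let $Y_R\subseteq\mathbb R^Q$ be the set of answer sequences on which the strategy asks $R$. The strategy asks $R$ on input $w$ exactly when $Rw\in Y_R$. This gives the following.

**Fact 2.2.** *The sets $\{w:Rw\in Y_R\}$ partition $\mathbb R^n$. If $w$ has a density, then $\Pi$ has density $\mathbb 1[y\in Y_R]\,\psi_R(y)$ at $(R,y)$, where $\psi_R$ is the density of $Rw$ for the fixed matrix $R$.*

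**Information theory** We write $I$ for mutual information, $\mathsf{TV}$ for total variation distance, and $h^2(P,P')=1-\int\sqrt{dP\,dP'}$ for squared Hellinger distance.

**Fact 2.3.** *We have $\mathsf{TV}\le\sqrt2\,h$. For a random bit $V$, we have $I(V;\Pi)\le\mathsf{TV}(\Pi|_{V=0},\Pi|_{V=1})$.*

The second claim holds because $\Pi$ can be simulated from a copy of $V$ that is erased with probability $1-\mathsf{TV}$.

**Boundaries in the cube** For $X\subseteq\{0,1\}^d$, let $X_{i,0}$ and $X_{i,1}$ be its two slices in direction $i$. Given a product measure $\mu$, define

$$\mathrm{In}_i(X)=\mu(X_{i,1}\setminus X_{i,0}),\qquad \mathrm{Out}_i(X)=\mu(X_{i,0}\setminus X_{i,1}),$$

and let $\mathrm{In}$ and $\mathrm{Out}$ be their sums over $i$.

**Fact 2.4.** *Under $\mu_\tau$, every nonempty $X$ satisfies*

$$\frac{d}{d\tau}\mu_\tau(X)=\mathrm{In}(X)-\mathrm{Out}(X),\qquad \mu_\tau(X)\log\frac1{\mu_\tau(X)}\le\mathrm{In}(X)+\mathrm{Out}(X).$$

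The identity is the Margulis–Russo formula. The inequality is subadditivity of entropy, $\mathrm{Ent}(g)\le\sum_i\mathbb E\,\mathrm{Ent}_i(g)$ (Boucheron et al., 2013, Chapter 4), applied to the indicator of $X$. On a single edge of the cube, this indicator has entropy at most $1$, and entropy $0$ if it is constant there.

## 3. Matroids with Many Low-Rank Sets

From now on, $\eta\le1/10$ is the reciprocal of an integer. Call $A\subseteq[m]$ *typical* if $\big||A|-pm\big|\le\eta pm$.

**Theorem 3.1.** *For every $\eta$ there are $\delta_0>0$ and $m_0$ with the following property. Let $m\ge m_0$, let $k\in[\eta m,m]$ be an integer, and let $p\in[\eta,1-3\eta]$. Draw $L=\lceil e^{\delta_0m}\rceil$ independent sets $A_1,\dots,A_L\subseteq[m]$ from $\mu_p$. With probability at least $0.9$, there is a uniformly dense matroid of rank $k$ on $[m]$, with rank function $r$, such that*

- *every $A_i$ is typical and has $r(A_i)\le(p+5\eta)k$;*
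- *with probability at least $0.99$, a fresh set $W\sim\mu_p$ is typical and has $r(W)\ge(1-\eta)\min\{k,pm\}$.*

In any uniformly dense matroid of rank $k$ on $[m]$, a set of size $pm$ has rank between $pk$ and $\min\{k,pm\}$. So both bounds are optimal as $\eta\to0$.

### 3.1. An Exact Junta Theorem

Fix $0<p<t<1$ and $\theta>0$, and put $\gamma=(t-p)^2/(4t)$. The *price* of $X\subseteq\{0,1\}^d$ is

$$c(X)=\mu_t(X)+\theta\,\frac{d}{d\tau}\mu_\tau(X)\Big|_{\tau=t}.$$

The price is a signed measure of total mass $1$, and adding irrelevant coordinates does not change it. Every up-set $T$ satisfies

$$c(T)\ge\mu_t(T)\ge\mu_p(T).\tag{2}$$

**Theorem 3.2** (Exact junta theorem)**.** *Let $D\ge1$, and let $\nu$ be a measure on $\{0,1\}^d$ with $0\le\nu\le D\mu_p$ pointwise. Every up-set $T$ that minimizes $c(T)-\nu(T)$ among up-sets depends on at most*

$$\frac1\theta\left(\frac{De^{4/\theta}}{\theta}\right)^{1/\gamma}$$

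*coordinates. This bound does not involve $d$.*

Call $X$ an *extension* of an up-set $T$ if $X\cap T=\emptyset$ and $T\cup X$ is an up-set. Call $T$ *closed* if all its extensions have nonnegative price.

Closedness is a condition at the single bias $t$. The key step is that it implies a stronger condition at every smaller bias.

**Lemma 3.3.** *Let $X$ be an extension of a closed up-set, and let $0<\tau\le t$. Then, under $\mu_\tau$,*

$$\mathrm{Out}(X)\le\frac\tau t\,\mathrm{In}(X)+\frac{\mu_\tau(X)}\theta.$$

Small sets have large boundary. Lemma 3.3 therefore forces a small extension to grow quickly as the bias rises from $p$ to $t$.

**Lemma 3.4.** *Every extension $X$ of a closed up-set satisfies $\mu_p(X)\le e^{4/\theta}\mu_t(X)^{1+\gamma}$.*

*Proof of Theorem 3.2.* A minimizer $T$ is closed, because each extension has $c(X)\ge\nu(X)\ge0$.

Suppose $T$ depends on coordinate $i$. Let $B=T_{i,1}\setminus T_{i,0}\ne\emptyset$ and $\beta_i(\tau)=\mu_\tau(B)$. Let $X^+$ and $X^-$ be the copies of $B$ with coordinate $i$ set to $0$ and to $1$, respectively. Then $X^+$ is an extension of $T$, and $T\setminus X^-$ is an up-set. By the product rule,

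$$c(X^+)=(1-t)\,c(B)-\theta\beta_i(t),\qquad c(X^-)=t\,c(B)+\theta\beta_i(t).$$

Since $c(X^+)\ge0$, we have $c(B)\ge0$. Comparing $T$ with $T\setminus X^-$ then gives

$$\theta\beta_i(t)\le c(X^-)\le\nu(X^-)\le D\beta_i(p).$$

On the other hand, Lemma 3.4 applied to $X^+$, together with $1-t\le1-p$, gives

$$\beta_i(p)\le e^{4/\theta}\beta_i(t)^{1+\gamma}.$$

Hence $\beta_i(t)\ge(\theta e^{-4/\theta}/D)^{1/\gamma}$ for every relevant coordinate $i$.

The complement of $T$ is an extension, so $c(T)\le1$. By Fact 2.4, $\theta\sum_i\beta_i(t)\le c(T)\le1$. The bound on the number of relevant coordinates follows. $\square$

### 3.2. The Construction

*Proof of Theorem 3.1.* Let $t$ be the multiple of $\eta$ in $[p+\eta,p+2\eta)$, and set $\theta=\eta$ and $D=1/\eta$. Then $\gamma\ge\eta^2/4$, so the bound in Theorem 3.2 is at most an integer $J$ that depends only on $\eta$. Set $\delta_0=\eta^{2J+2}/(12J)$.

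**Regularity** Write $A_{L+1}=W$. The *signature* of $e\in[m]$ is $\sigma(e)=(\mathbb 1[e\in A_i])_i$. Call $(A_1,\dots,A_{L+1})$ *regular* if, for every set $\mathcal I$ of at most $2J$ indices and every $z\in\{0,1\}^{\mathcal I}$,

$$|\{e:\sigma(e)_{\mathcal I}=z\}|=(1\pm\eta)\,m\,\mu_p(z).\tag{3}$$

There are at most $(2L+3)^{2J}$ such counts, and each is binomial with mean at least $\eta^{2J}m$. By the Chernoff bound, regularity fails with probability at most

$$2(2L+3)^{2J}e^{-4J\delta_0m}\le10^{-3}$$

for large $m$. So, with probability at least $0.9$ over $A_1,\dots,A_L$, regularity holds with probability at least $0.99$ over $W$. Fix such $A_1,\dots,A_L$. They satisfy (3) for $\mathcal I\subseteq[L]$, and in particular they are typical.

**The rank function** Let $\mathcal T_j$ be the family of up-sets of $\{0,1\}^L$ that depend on at most $j$ coordinates. For an up-set $T$, let $E_T=\{e:\sigma(e)_{[L]}\in T\}$. For large $m$, we can choose a multiple $K$ of $\eta^{-J}$ in $[(1+\eta)k,(1+2\eta)k]$. Define

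$$\rho(S)=\min_{T\in\mathcal T_J}\big\{K\,c(T)+|S\setminus E_T|\big\},\qquad r(S)=\min\{k,\rho(S)\}.\tag{4}$$

For $T\in\mathcal T_J$, the price $c(T)$ is a nonnegative multiple of $\eta^J$. Hence $\rho$ is integer-valued, $\rho(\emptyset)=0$, and its marginals lie in $\{0,1\}$.

**Submodularity** We claim that replacing $\mathcal T_J$ by $\mathcal T_{2J}$ does not change the minimum in (4). Fix $S$ and a set $\mathcal I\subseteq[L]$ of $2J$ indices, and define

$$\nu(z)=\frac1K\,|\{e\in S:\sigma(e)_{\mathcal I}=z\}|.$$

By (3), $\nu\le(m/k)\mu_p\le D\mu_p$. For up-sets that depend only on $\mathcal I$, the expression in (4) equals $|S|+K(c(T)-\nu(T))$. By Theorem 3.2, its minimizers among these up-sets lie in $\mathcal T_J$. This proves the claim.

Now let $T,T'\in\mathcal T_J$ attain $\rho(S)$ and $\rho(S')$. Both $T\cup T'$ and $T\cap T'$ lie in $\mathcal T_{2J}$, and their prices sum to $c(T)+c(T')$. Checking each element separately gives

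$$|(S\cup S')\setminus E_{T\cup T'}|+|(S\cap S')\setminus E_{T\cap T'}|\le|S\setminus E_T|+|S'\setminus E_{T'}|.$$

By the claim, $\rho(S\cup S')+\rho(S\cap S')\le\rho(S)+\rho(S')$. Thus $\rho$ and its truncation $r$ are matroid rank functions.

**The ranks** For $T\in\mathcal T_J$, Eqs. (2) and (3) give

$$Kc(T)\ge(1+\eta)k\,\mu_p(T)\ge\frac km|E_T|.$$

Hence $\rho(S)\ge(k/m)|S|$ for all $S$. So $r$ has rank $k$ and is uniformly dense.

The up-set $T=\{z:z_i=1\}$ has $E_T=A_i$ and price $t+\theta\le p+3\eta\le1$. Therefore

$$r(A_i)\le(1+2\eta)(p+3\eta)k\le(p+5\eta)k.$$

Finally, suppose that $W$ makes the sequence regular. Then $W$ is typical. For $T\in\mathcal T_J$, apply (3) to the index $L+1$ together with the coordinates of $T$. This gives

$$|W\cap E_T|\le(1+\eta)pm\,\mu_p(T)\le\frac{pm}k\,Kc(T).$$

So $\rho(W)\ge\min\{1,k/(pm)\}\,|W|\ge(1-\eta)\min\{k,pm\}$, and the last quantity also bounds $r(W)$ from below. $\square$

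## 4. Lower Bound for Estimating the Best Basis

**Theorem 4.1.** *For every $\epsilon>0$ there is $\delta>0$ with the following property. Let $n\ge2$ and $\delta^{-1}\log n\le k\le(1-3\epsilon)n$. There is a uniformly dense matroid of rank $k$ on $[n]$ for which every randomized algorithm needs more than $\delta n$ queries to distinguish, for $w\in[0,1]^n$, between*

- **YES Instance:** $\mathrm{OPT}\ge(1-\epsilon)k$;
- **NO Instance:** $\mathrm{OPT}\le(k/n+\epsilon)k$.

**Theorem 4.2.** *For every $\epsilon>0$ there is $\delta>0$ such that the following holds for all sufficiently large $n$. Let $\epsilon n\le k\le n$ and $p\in[\epsilon,1-\epsilon]$ satisfy $\min\{k,pn\}-pk>2\epsilon n$. There is a uniformly dense matroid of rank $k$ on $[n]$ for which every randomized algorithm needs more than $\delta n$ queries to distinguish, for $w\in[0,1]^n$ with $|f([n])-pn|\le\epsilon n$, between*

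- **YES Instance:** $\mathrm{OPT}\ge\min\{k,pn\}-\epsilon n$;
- **NO Instance:** $\mathrm{OPT}\le pk+\epsilon n$.

**Corollary 4.3.** *For every $\epsilon>0$ there is $C_\epsilon$ such that the following holds for $k\ge C_\epsilon\log n$. Over additive objectives and uniformly dense matroids of rank $k$ on $[n]$, the worst-case query complexity of $\alpha$-approximation is $1$ if $\alpha<k/n$, and $\Theta_\epsilon(n)$ if $k/n+\epsilon\le\alpha<1$.*

### 4.1. The Hard Instance

Let $s$ be a positive integer and $m=\lfloor n/s\rfloor$. Let $k\in[\eta m,m]$ and $p\in[\eta,1-3\eta]$. Split $[n]$ into blocks $N_1,\dots,N_m$ of size $s$ and a leftover set $N_0$. Given the list $A_1,\dots,A_L$ and the rank function $r$ from Theorem 3.1, define

$$\bar r(S)=\min\Big\{k,\;r\big(\{b\in[m]:S\cap N_b\ne\emptyset\}\big)+|S\cap N_0|\Big\}.$$

This arises from $r$ by adding parallel elements, taking a direct sum with a free matroid, and truncating. So it is a matroid of rank $k$. It is uniformly dense because $k/(ms)\ge k/n$.

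Given $x\subseteq[m]$, we generate the weights as follows.

1. Choose a uniform element $\pi_b\in N_b$ independently for each $b\in[m]$, and let $U=\{\pi_b:b\in x\}$.
2. Draw independent noise values $z_1,\dots,z_n$, with density proportional to $\zeta^4(\eta-\zeta)^4$ at $\zeta\in(0,\eta)$.
3. Set $w=(1-\eta)\mathbf 1_U+z\in[0,1]^n$.

Since $\bar r(U)=r(x)$, we always have

$$(1-\eta)\,r(x)\le\mathrm{OPT}\le r(x)+\eta k.\tag{5}$$

The distribution $\mathcal D_{\rm yes}$ uses $x\sim\mu_p$. The distribution $\mathcal D_{\rm no}$ uses $x=A_i$ for a uniform $i\in[L]$.

### 4.2. Analysis

We first show that a sublinear strategy does not notice an increase in a typical weight. The constants $C_1,C_2$ below depend only on $\eta$.

**Lemma 4.4.** *Fix $u\in\mathbb R^n$, $a\in[0,1]$ and a $Q$-query strategy. Let $\Delta_e(u)$ be the total variation distance between its transcripts on $u+z$ and on $u+a\mathbf 1_e+z$. Then*

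$$\sum_{e\in[n]}\Delta_e(u)\le C_1\,n\,(Q/n)^{1/8}.$$

This limits what the transcript reveals about $x$.

**Lemma 4.5.** *Under $\mathcal D_{\rm yes}$, every $Q$-query strategy satisfies $I(x;\Pi)\le C_2\,m\,(Q/n)^{1/8}$.*

A long enough random list then fools all strategies at once.

**Lemma 4.6.** *Let $n\ge200$, $\Lambda>1$ and $L\ge n^3\Lambda^2$. Suppose that every $Q$-query strategy has $I(x;\Pi)\le I_0$ under $\mathcal D_{\rm yes}$. Then, with probability at least $0.9$ over independent $A_1,\dots,A_L\sim\mu_p$, every $Q$-query strategy satisfies*

$$\mathsf{TV}(\Pi_{\rm yes},\Pi_{\rm no})\le\frac1{10}+\frac{I_0+1}{\log\Lambda}.$$

We combine these lemmas with Theorem 3.1.

**Proposition 4.7.** *For every $\eta$ there is $\delta>0$ such that, if $n\ge2$ and $m\ge\delta^{-1}\log n$, the list and the matroid can be chosen with the following properties.*

1. *Under $\mathcal D_{\rm yes}$, with probability at least $0.99$, the set $x$ is typical and $\mathrm{OPT}\ge(1-2\eta)\min\{k,pm\}$.*
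2. *Under $\mathcal D_{\rm no}$, the set $x$ is always typical and $\mathrm{OPT}\le(p+6\eta)k$.*
3. *For every randomized algorithm with at most $\delta n$ queries, the acceptance probabilities under $\mathcal D_{\rm yes}$ and $\mathcal D_{\rm no}$ differ by at most $1/5$.*

*Proof.* Let $Q=\lfloor\delta n\rfloor+1\le3\delta n$ and $\Lambda=e^{\delta_0m/4}$. If $\delta$ is small enough in terms of $\eta$, then $Q\le n$, $m\ge\max\{m_0,200\}$, and

$$\frac L{\Lambda^2}\ge e^{\delta_0m/2}\ge n^3,\qquad C_2m(3\delta)^{1/8}+1\le\frac{\delta_0m}{40}=\frac{\log\Lambda}{10}.$$

Take $I_0$ from Lemma 4.5. With probability at least $0.8$, a random list satisfies the conclusions of both Theorem 3.1 and Lemma 4.6. Fix such a list. Items 1 and 2 follow from (5). Item 3 follows from Lemma 4.6 by averaging over the algorithm's coins. $\square$

A correct algorithm for a gap problem implied by items 1 and 2 would have advantage at least $0.99\cdot\frac23-\frac13>\frac15$, contradicting item 3. It remains to choose the parameters. In both theorems we take $\eta\le\epsilon/10$.

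*Proof of Theorem 4.1.* Set $s=\lceil\eta n/k\rceil$ and $p=k/m$, so that $p\ge ks/n\ge\eta$. If $s=1$, then $p=k/n$. If $s\ge2$, then $s<2\eta n/k$, so $m\ge n/(2s)>k/(4\eta)$ and $p<4\eta$.

In both cases, $p\le1-3\eta$, $p\le k/n+4\eta$, and $m\ge k\ge\delta^{-1}\log n$. Proposition 4.7 then gives hardness for $\mathrm{OPT}\ge(1-2\eta)k$ versus $\mathrm{OPT}\le(k/n+10\eta)k$. $\square$

*Proof of Theorem 4.2.* Apply Proposition 4.7 with $s=1$ and $m=n$. We always have $\big|f([n])-|x|\big|\le\eta n$. Hence $|f([n])-pn|\le2\eta n$ whenever $x$ is typical. The bounds on OPT are items 1 and 2. $\square$

*Proof of Corollary 4.3.* If $\alpha<k/n$, accept exactly when $f([n])\ge v$. This is correct by (1), and some query is clearly needed.

If $k/n+\epsilon\le\alpha<1$, then $k/n+\epsilon/3\le\alpha(1-\epsilon/3)$. So Theorem 4.1 with parameter $\epsilon/3$ gives the lower bound. For the upper bound, query all $n$ singletons. $\square$

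## Impact Statement

The results are mathematical limits on query algorithms, and we see no direct societal risk in them.

## A. Missing Proofs from Section 3

*Proof of Lemma 3.3.* Let $T$ be the closed up-set. For a product measure $\mu$ with biases $\tau_1,\dots,\tau_d\in(0,t]$ and any set $X$, define

$$F(X)=\mu(X)+\theta\sum_j\Big(\frac{\tau_j}t\,\mathrm{In}_j(X)-\mathrm{Out}_j(X)\Big).$$

We show that $F(X)\ge0$ for every extension $X$ of $T$. Taking all biases equal to $\tau$ then gives the lemma.

The function $F$ is superadditive on disjoint sets. Indeed, its $j$-th summand equals

$$\frac{\tau_j}t(\mathrm{In}_j-\mathrm{Out}_j)-\Big(1-\frac{\tau_j}t\Big)\mathrm{Out}_j,$$

where $\mathrm{In}_j-\mathrm{Out}_j$ is additive and $\mathrm{Out}_j$ is subadditive.

When all biases equal $t$, we have $F=c$, and the claim is closedness. We lower the biases one at a time. Suppose that the claim holds for $F$, where $\tau_i=t$. Let $F^*$ be obtained by changing $\tau_i$ to $\lambda t$, with $0<\lambda\le1$.

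Let $G$ be the analogous function on the other $d-1$ coordinates. Write subscripts $0$ and $1$ for slices in direction $i$. For every $X$,

$$F(X)=(1-t)G(X_0)+tG(X_1)+\theta\mu(X_1\setminus X_0)-\theta\mu(X_0\setminus X_1).\tag{6}$$

Expanding $F^*$ in the same way gives

$$F^*(X)=\lambda F(X)+(1-\lambda)\big(G(X_0)-\theta\mu(X_0\setminus X_1)\big).\tag{7}$$

Let $X$ be an extension and $V=T\cup X$. Put $X'=X_0\setminus X_1$ and $X''=X_0\cap X_1$. Since $X_0\subseteq V_1$, and $V_1$ is the disjoint union of $T_1$ and $X_1$, we have $X'=X_0\cap T_1$. We apply the induction hypothesis to two other extensions.

First, the set with slices $(X',\emptyset)$ is an extension, because its union with $T$ has slices $(V_0\cap T_1,\,T_1)$. By (6), $(1-t)G(X')\ge\theta\mu(X')\ge0$. Superadditivity then gives

$$G(X_0)\ge G(X')+G(X'')\ge G(X'').$$

Second, the set with slices $(X_0,X'')$ is an extension, because its union with $T$ has slices $(V_0,\,V_0\cup T_1)$. By (6),

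$$\theta\mu(X')\le(1-t)G(X_0)+tG(X'')\le G(X_0).$$

So both terms in (7) are nonnegative, which completes the induction. $\square$

*Proof of Lemma 3.4.* Assume $X\ne\emptyset$, and let $g(\tau)=\log(1/\mu_\tau(X))\ge0$. For $\tau\in[p,t]$, put $\lambda=\tau/t$. By Fact 2.4 and Lemma 3.3,

$$\begin{aligned}(1+\lambda)(\mathrm{In}-\mathrm{Out})&=(1-\lambda)(\mathrm{In}+\mathrm{Out})+2(\lambda\,\mathrm{In}-\mathrm{Out})\\&\ge\Big((1-\lambda)g(\tau)-\frac2\theta\Big)\mu_\tau(X).\end{aligned}$$

Since $-g'(\tau)=(\mathrm{In}-\mathrm{Out})/\mu_\tau(X)$, we get

$$-g'(\tau)\ge\frac{1-\tau/t}2\,g(\tau)-\frac2\theta.$$

In particular $g'\le2/\theta$, so $g(\tau)\ge g(t)-2/\theta$ on $[p,t]$. Substitute this bound and integrate, using $\int_p^t\frac{1-\tau/t}2\,d\tau=\gamma\le1$. We obtain

$$g(p)-g(t)\ge\gamma\Big(g(t)-\frac2\theta\Big)-\frac2\theta\ge\gamma g(t)-\frac4\theta.$$

Exponentiating proves the lemma. $\square$

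## B. Missing Proofs from Section 4

*Proof of Lemma 4.4.* Let $\phi$ be the density of $w=u+z$. Let $h_e$ be the Hellinger distance between the two transcripts that define $\Delta_e(u)$.

**Spreading the shift** For a fixed query matrix $R$, let $P_R$ be the orthogonal projection onto its row space. Then $R\mathbf 1_e=RP_R\mathbf 1_e$. So the densities of $Rw$ and $R(w+a\mathbf 1_e)$ at $y$ are the integrals of $\phi(w)$ and $\phi(w-aP_R\mathbf 1_e)$ over the affine space $\{w:Rw=y\}$, both multiplied by $\det(RR^\top)^{-1/2}$.

Apply Cauchy–Schwarz on this affine space, integrate over $y\in Y_R$, and sum over $R$. By Fact 2.2,

$$h_e^2\le\mathbb E\big[1-\sqrt{\Gamma_e}\big],\qquad\text{where }\;\Gamma_e=\frac{\phi(w-aP\mathbf 1_e)}{\phi(w)}.\tag{8}$$

Here $P=P_R$ for the matrix $R$ that the strategy asks on the unshifted input $w$. Thus $P$ depends on $w$ but not on $e$.

**A pointwise bound** Let $\Phi(\zeta)=-4\log\zeta-4\log(\eta-\zeta)$, and define

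$$\xi_j=\Phi'(z_j),\qquad\kappa_j=\min\{z_j,\eta-z_j\},\qquad q_e=\sum_j\frac{P_{je}^2}{\kappa_j^2}.$$

The noise density is proportional to $e^{-\Phi}$. It vanishes to fourth order at both endpoints, so $\mathbb E\kappa_j^{-4}=O_\eta(1)$. Since $|\xi_j|\le4/\kappa_j$, we also have $\mathbb E\xi_j^2=O_\eta(1)$. By symmetry, $\mathbb E\xi_j=0$.

We claim that

$$1-\sqrt{\Gamma_e}\le-\frac a2(P\xi)_e+8q_e+|(P\xi)_e|\sqrt{q_e}.\tag{9}$$

If $q_e>1/4$, the first and third terms on the right have nonnegative sum, and the second exceeds $1$.

If $q_e\le1/4$, then $|aP_{je}|\le\kappa_j/2$ for all $j$. Within distance $\kappa_j/2$ of $z_j$ we have $\Phi''\le32/\kappa_j^2$. Taylor's theorem therefore gives $\log\Gamma_e\ge a(P\xi)_e-16q_e$. Now (9) follows from $1-\sqrt{\Gamma_e}\le-\frac12\log\Gamma_e$.

**Summing over elements** The first query is $[n]$, so $P$ fixes the all-ones vector. Hence $\sum_e(P\xi)_e=\sum_j\xi_j$, which has mean zero.

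Since $P$ is a projection of rank $Q$, we have $\sum_eP_{je}^2=P_{jj}$ and $\sum_jP_{jj}^2\le Q$. Therefore

$$\mathbb E\sum_eq_e=\mathbb E\sum_j\frac{P_{jj}}{\kappa_j^2}\le\sqrt Q\,\Big(\sum_j\mathbb E\kappa_j^{-4}\Big)^{1/2}=O_\eta\big(\sqrt{Qn}\big).$$

By Cauchy–Schwarz and $\|P\xi\|\le\|\xi\|$,

$$\mathbb E\sum_e|(P\xi)_e|\sqrt{q_e}\le\Big(\mathbb E\|\xi\|^2\cdot\mathbb E\sum_eq_e\Big)^{1/2}=O_\eta\big(n(Q/n)^{1/4}\big).$$

Combining these bounds with (8) and (9) gives $\sum_eh_e^2=O_\eta(n(Q/n)^{1/4})$. By Fact 2.3, $\sum_e\Delta_e(u)\le(2n\sum_eh_e^2)^{1/2}$, and the lemma follows. $\square$

*Proof of Lemma 4.5.* The bits $x_b$ and the positions $\pi_b$ are mutually independent. So the chain rule gives

$$I(x;\Pi)\le I(x;\Pi\mid\pi)\le\sum_bI(x_b;\Pi\mid x_{-b},\pi).$$

Put $a=1-\eta$, $u=a\mathbf 1_U$ and $u^{-b}=a\mathbf 1_{U\setminus N_b}$. By Fact 2.3, the $b$-th term is at most $\mathbb E\,\Delta_{\pi_b}(u^{-b})$.

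The vector $u^{-b}$ is independent of $\pi_b$. It has the law of $u$ conditioned on $x_b=0$, an event of probability at least $\eta$. Hence

$$I(x_b;\Pi\mid x_{-b},\pi)\le\frac1{\eta s}\,\mathbb E\sum_{e\in N_b}\Delta_e(u).$$

Sum over $b$, apply Lemma 4.4 to each value of $u$, and use $n/s\le2m$. This proves the lemma with $C_2=2C_1/\eta$. $\square$

*Proof of Lemma 4.6.* Fix a matrix $R\in\{0,1\}^{Q\times n}$ of rank $Q$. Let $\psi_R(y\mid x)$ be the density of $Rw$ given $x$, and let $\psi_R(y)=\mathbb E_{x\sim\mu_p}\psi_R(y\mid x)$. Where $\psi_R(y)>0$, define

$$\ell_{R,y}(x)=\frac{\psi_R(y\mid x)}{\psi_R(y)},\qquad\text{so that }\;\mathbb E_x\,\ell_{R,y}(x)=1.$$

These functions depend on neither the strategy nor the list. Call $(R,y)$ *bad* if

$$\frac1L\sum_{i=1}^L\min\{\ell_{R,y}(A_i),\Lambda\}<\mathbb E_x\min\{\ell_{R,y}(x),\Lambda\}-\frac1{20}.$$

By Hoeffding's inequality, a fixed pair is bad with probability at most $e^{-L/(200\Lambda^2)}\le e^{-n^3/200}$. There are at most $2^{n^2}$ matrices $R$. So the total bad mass

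$$\sum_R\int\psi_R(y)\,\mathbb 1[(R,y)\text{ is bad}]\,dy$$

has expectation at most $2^{n^2}e^{-n^3/200}\le1/200$. With probability at least $0.9$, it is at most $1/20$. Fix a list for which this holds.

Now take any strategy, possibly chosen with knowledge of the list. By Fact 2.2,

$$\mathsf{TV}(\Pi_{\rm yes},\Pi_{\rm no})=\sum_R\int_{Y_R}\psi_R(y)\Big(1-\frac1L\sum_i\ell_{R,y}(A_i)\Big)_+dy.$$

Bad pairs contribute at most $1/20$. At every other pair, the bracket is at most

$$\frac1{20}+\mathbb E_x\big[\ell_{R,y}(x)\,\mathbb 1[\ell_{R,y}(x)>\Lambda]\big].$$

Since $\sum_R\int_{Y_R}\psi_R=1$, we conclude that

$$\mathsf{TV}(\Pi_{\rm yes},\Pi_{\rm no})\le\frac1{10}+\Pr_{\mathcal D_{\rm yes}}\big[\ell_\Pi(x)>\Lambda\big].$$

Under $\mathcal D_{\rm yes}$, the variable $\log\ell_\Pi(x)$ has mean $I(x;\Pi)\le I_0$. Its negative part has mean at most $\sup_{0<\ell\le1}\ell\log(1/\ell)\le1$, because $\ell_\Pi(x)$ is the density of $(x,\Pi)$ with respect to the product of its marginals. So its positive part has mean at most $I_0+1$. Markov's inequality bounds the last probability by $(I_0+1)/\log\Lambda$. $\square$
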